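# The Exact Price of Variable Bandwidth Selection in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

For a single curve, choosing a local bandwidth from the data inflates the worst-case mean squared error by a logarithmic factor. We find the exact asymptotic factor at an interior point when $p$ coefficient functions share the bandwidth. Here $p$ may be fixed or may grow as fast as a small power of the sample size $n$. Let $H$ be the largest bandwidth considered and let $h_0\ll H$ be the bandwidth suited to smoothness $\beta$. The factor is $\max\{1,(\lambda/\lambda_\beta^*)^{2\beta/(2\beta+1)}\}$, where $\lambda-\log(1+\lambda)=2p^{-1}\log(H/h_0)$ and $\lambda_\beta^*$ is explicit. Under a regular design and sub-Gaussian errors, one selector of the bandwidth and kernel attains this factor on Taylor, Hölder and Sobolev classes. For local linear fitting all orders $0<\beta\le2$ are covered. Under normal errors, no estimator that matches the accuracy of the bandwidth $H$ at the zero function does better. The price therefore vanishes at a finite value of $p/\log n$. For example, in the normal model with $p/\log n\to\kappa$, exact minimax adaptation over $1\le\beta\le2$ is possible if and only if $\kappa\ge4.499\ldots$.

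AMS subject classifications: primary 62G08; secondary 62C20, 62G20.

Key words and phrases: varying-coefficient models, local polynomial fitting, variable bandwidth, sharp adaptation, oracle inequality, phase transition.

## 1. INTRODUCTION

The accuracy of a local polynomial fit is governed by its bandwidth, and the best bandwidth changes from point to point when the curve is inhomogeneous. Fan and Gijbels (1995) proposed choosing it by minimizing an estimate of the conditional mean squared error, and Fan *et al.* (1996) analyzed this rule. Zhang and Lee (2000) developed the method for the varying-coefficient model (Hastie and Tibshirani, 1993)

$$Y=X^T\mathbf a(U)+\varepsilon,\qquad E(\varepsilon\mid U,X)=0,\qquad \mathrm{Var}(\varepsilon\mid U,X)=\sigma^2(U),\tag{1.1}$$

with one bandwidth for all components of $\mathbf a=(a_1,\dots,a_p)^T$. They proved that the relative error of the selected bandwidth tends to zero and is asymptotically normal. Their theory needs two more derivatives than the fit exploits. It leaves open whether a data-driven bandwidth can perform like the optimal one when no such surplus is available.

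For one curve the answer is negative: a logarithmic loss is unavoidable (Lepski, 1990; Brown and Low, 1996). Its exact constant in the white noise model was found by Lepski and Spokoiny (1997), Tsybakov (1998) and Klemelä and Tsybakov (2001). In model (1.1), however, the optimal bandwidth depends on the bias vector only through its length, and a length in $\mathbb R^p$ is easier to estimate than a vector. Sharing the bandwidth may therefore reduce the cost of selecting it.

We determine this cost, under the design and error conditions of Section 3, with lower bounds for normal errors. Apart from $\beta$, it depends only on $t=p^{-1}\log(H/h_0)$, and there are three regimes.

* If $t\to0$, our selector matches every fit with a bandwidth of order $h_0$, function by function, up to a vanishing fraction of the minimax risk. If $t$ has a finite positive limit, the best possible factor in this comparison is exactly $1+\lambda$.
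* If $t$ is at most an explicit $t_\beta^*>0$, the selector is still asymptotically minimax, including the constant. Thus a bandwidth can be chosen at no worst-case cost from a range that is exponentially wide in $p$.
* Beyond $t_\beta^*$, the worst-case risk is multiplied by exactly $(\lambda/\lambda_\beta^*)^{2\beta/(2\beta+1)}$. For $p=1$ this is the classical logarithmic factor.

The closest earlier phenomenon is due to Cai and Low (2005). They showed that the logarithm disappears from the *rate* for a single curve when the loss is averaged over about $\log n$ bandwidths. The equation for $\lambda$ is the chi-squared large deviation equation, also used in block thresholding (Cai, 1999). Rates for high-dimensional varying-coefficient models and for vector-valued local polynomial fits appear in Klopp and Pensky (2015) and Aizenbud and Sober (2021). To our knowledge, the exact constants for growing $p$ and the transition at $t_\beta^*$ are new. Our proofs use Lepski's comparison of fits, unbiased risk estimation (Mallows, 1973), optimal recovery (Donoho and Low, 1992; Donoho, 1994) and Pinsker's (1980) normal prior.

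Section 2 describes the selector. Section 3 states the results, Section 4 evaluates the constants in two examples, and Section 5 contains the proofs.

## 2. LOCAL POLYNOMIAL FITS AND THE SELECTION PROCEDURE

Let $(U_i,X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. observations from (1.1), and let $\mathscr D$ denote the covariates. Let $f(u)$ be the density of $U$ and $\Omega(u)=E(XX^T\mid U=u)$. Fix $u_0$, write $f,\sigma,\Omega$ for the values at $u_0$, and put $\nu=\sigma^2/(nf)$. We use the criterion of Zhang and Lee (2000),

$$\mathrm{MSE}(\tilde{\mathbf a}\mid\mathscr D)=E\{\|\tilde{\mathbf a}-\mathbf a(u_0)\|_\Omega^2\mid\mathscr D\},\qquad\|x\|_\Omega^2=x^T\Omega x.$$

Fix an odd order $q$, and let $z(s)=(1,s,\dots,s^q)^T$ and $e_1=z(0)$. A *kernel* is a bounded function $K$ on $[-1,1]$, possibly signed, for which $\Gamma_K=\int zz^TK$ is nonsingular. With $s_i=(U_i-u_0)/h$ and $Z_i=z(s_i)\otimes X_i$, the local polynomial fit is

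$$\hat{\mathbf a}_{K,h}=(e_1^T\otimes I_p)\Big\{\sum_iK(s_i)Z_iZ_i^T\Big\}^{-1}\sum_iK(s_i)Z_iY_i.\tag{2.1}$$

Its equivalent kernel is $K^*=e_1^T\Gamma_K^{-1}zK$. We label the fit by $w=h^{-1}K^*(\cdot/h)$, and write $\hat{\mathbf a}_w$ for it and $h_w$ for its bandwidth. For the uniform kernel we write $\bar w_h$ and $\bar{\mathbf a}_h$. The norm and inner product of $L_2(\mathbb R)$ are $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$.

Let $\mathcal W=\{w\in L_2[-1,1]:\int wz=e_1\}$. A bounded $w\in\mathcal W$ with $\int s^{q+1}w\ne0$ is a kernel equal to its own equivalent kernel, because $\Gamma_we_1=e_1$ and $\det\Gamma_w=\pm(\int s^{q+1}w)^q$. We can therefore fix sets of kernels $\mathcal K_1\subset\mathcal K_2\subset\cdots$, containing the uniform kernel, whose equivalent kernels together are dense in $\mathcal W$. We let them grow so slowly that, for large $m$, the set $\mathcal K_m$ has at most $m$ members, each with $\sup|K|\le m$ and $\|\Gamma_K^{-1}\|_{op}\le m$.

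Choose an integer $m$ and limits $0<\underline h<H\le1$. The *candidates* are the fits with $K\in\mathcal K_m$ and $h$ in the grid

$$\mathcal G=\{He^{-i/m}:i=0,1,\dots\}\cap[\underline h,H].$$

Let $\mathrm{MSE}_{opt}$ be the smallest exact conditional mean squared error among them.

Suppose that $n_0$ observations satisfy $|U_i-u_0|\le\underline h$. Over these observations, let $\hat\Omega$ be the average of $X_iX_i^T$, and let $\hat\sigma^2$ be the average squared residual of the uniform kernel fit. Put $\hat\nu=2\underline h\hat\sigma^2/n_0$.

For $t\ge0$, let $\lambda(t)\ge0$ solve

$$\lambda-\log(1+\lambda)=2t,$$

and define

$$N(h)=p+\log\frac Hh,\qquad x(h)=\log\frac Hh+\frac{N(h)}m,\qquad\tau(h)=\Big(1+\frac1m\Big)\big[p+p\lambda\{x(h)/p\}\big]^{1/2}.$$

*Step 1.* Call $h\in\mathcal G$ *accepted* if every candidate $w$ with $h_w\le h$ satisfies

$$\|\hat{\mathbf a}_w-\bar{\mathbf a}_h\|_{\hat\Omega}\le\hat\nu^{1/2}(|w|_2+|\bar w_h|_2)\,\tau(h_w).\tag{2.2}$$

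Let $\tilde h$ be the largest accepted bandwidth, or $\min\mathcal G$ if there is none.

*Step 2.* Call a candidate $w$ *eligible* if

$$h_w\ge\tilde h/m\qquad\text{and}\qquad\|\hat{\mathbf a}_w-\bar{\mathbf a}_{\tilde h}\|_{\hat\Omega}^2\le m\hat\nu N(\tilde h)/\tilde h.\tag{2.3}$$

With the pilot bandwidth $g=\tilde h/m^3$, let $\hat{\mathbf a}$ be the eligible fit that minimizes

$$\widehat{\mathrm{MSE}}(w)=\big\{\|\hat{\mathbf a}_w-\bar{\mathbf a}_g\|_{\hat\Omega}^2-p\hat\nu|w-\bar w_g|_2^2\big\}+p\hat\nu|w|_2^2.\tag{2.4}$$

Ties are broken in a fixed order. If a required matrix is singular, set $\hat{\mathbf a}=0$.

The term in braces estimates the squared length of the bias. The pilot is undersmoothed, so no higher derivative is estimated.

## 3. MAIN RESULTS

The quantities $p,m,\underline h,H$, the function $\mathbf a$ and the law of $(U,X,\varepsilon)$ may depend on $n$, and $m\to\infty$. Call a sequence $\zeta_n$ *negligible* if $m^j\zeta_n\to0$ for every $j$. This is only slightly stronger than $\zeta_n\to0$, since $m$ may grow arbitrarily slowly. Throughout, $c$ and $C$ denote positive constants that do not depend on $n$.

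Call $\beta\in(0,q+1]$ *admissible* unless it is an even integer smaller than $q+1$. For $q=1$ nothing is excluded. Fix an admissible $\beta$, let $k$ be the largest integer below $\beta$, and let $\rho$ be one of the following seminorms on real measurable functions.

* *Taylor:* $\rho(v)$ is the least $M$ such that $|v(s)-T(s)|\le M|s|^\beta$ for all $s$, for some polynomial $T$ of degree at most $k$.
* *Hölder:* $\rho(v)=\sup_{s\ne s'}|v^{(k)}(s)-v^{(k)}(s')|/|s-s'|^{\beta-k}$.
* *Sobolev* (for noninteger $\beta$): $\rho(v)$ is the $L_d$ norm of $v^{(k+1)}$, where $d=1/(k+1-\beta)$.

Let $\mathcal F(\rho,M)$ be the class of all $\mathbf a$ with $\rho\{e^T\Omega^{1/2}\mathbf a(u_0+\cdot)\}\le M$ for every Euclidean unit vector $e$. The radius $M$ may depend on $n$. Put

$$r=\frac{2\beta}{2\beta+1},\quad h_0=\Big(\frac{p\nu}{M^2}\Big)^{1/(2\beta+1)},\quad\ell=\log\frac H{h_0},\quad N=p+\ell,\quad t_n=\frac\ell p,\quad\lambda_n=\lambda(t_n).$$

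We use the following conditions.

(1) $\Omega$ is nonsingular, $\sigma>0$ and $c\le f\le C$. The supremum over $|u-u_0|\le H$ of
$$|f(u)/f-1|+|\sigma^2(u)/\sigma^2-1|+\|\Omega^{-1/2}\Omega(u)\Omega^{-1/2}-I_p\|_{op}$$
is negligible.

(2) $E\{(e^TX)^4\mid U=u\}\le C(e^T\Omega e)^2$ for all $e$ and $|u-u_0|\le H$.

(3) $E[\exp\{\varepsilon^2/(C\sigma^2)\}\mid U,X]\le2$ when $|U-u_0|\le H$.

(4) $(p+\log n)^4/(n\underline h)$ is negligible.

(5) $\underline h/h_0$, $h_0/H$ and $1/N$ are negligible.

Let $\omega$ be the supremum of $v(0)$ over bounded, compactly supported $v$ with $\rho(v)\le1$ and $|v|_2\le1$. Define

$$\varphi_n=M^{2-2r}(p\nu)^r=p\nu/h_0,\qquad c_r=r^r(1-r)^{1-r},\qquad R_n=c_r\omega^2\varphi_n,\qquad Q_n=\lambda_n^r\omega^2\varphi_n,$$

$$\lambda_\beta^*=c_r^{1/r}=\frac{2\beta}{(2\beta+1)^{1+1/(2\beta)}},\qquad t_\beta^*=\frac12\{\lambda_\beta^*-\log(1+\lambda_\beta^*)\}.$$

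The first theorem bounds the risk of $\hat{\mathbf a}$, which uses none of $\rho,\beta,M,\Omega,\sigma,f$.

**THEOREM 1.** *Under conditions (1)–(5), for every sequence $\mathbf a\in\mathcal F(\rho,M)$,*

$$\mathrm{MSE}(\hat{\mathbf a}\mid\mathscr D)\le\max\{\mathrm{MSE}_{opt},Q_n\}+o_P(R_n+Q_n)$$

*and $\mathrm{MSE}_{opt}\le R_n(1+o_P(1))$. Consequently,*

$$\mathrm{MSE}(\hat{\mathbf a}\mid\mathscr D)\le R_n\max\{1,(\lambda_n/\lambda_\beta^*)^r\}(1+o_P(1)).\tag{3.1}$$

*If $\mathbf a$ is a polynomial of degree at most $q$, then $\mathrm{MSE}(\hat{\mathbf a}\mid\mathscr D)=O_P(m^6p\nu/H)$.*

Call an estimator *$H$-accurate* if, at the single function $\mathbf a\equiv0$, its conditional mean squared error is $O_P(e^{\eta_nN}p\nu/H)$ for some $\eta_n\to0$. This asks only that it roughly match the bandwidth $H$ when there is no bias. By Theorem 1, $\hat{\mathbf a}$ is $H$-accurate. In the next theorem the estimator may use $\rho$, $M$ and the law of $(U,X,\varepsilon)$.

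**THEOREM 2.** *Assume conditions (1)–(5) and conditionally normal errors, and let $\tilde{\mathbf a}$ be any estimator.*

*(i) If $p\to\infty$, then $\mathrm{MSE}(\tilde{\mathbf a}\mid\mathscr D)\ge R_n(1-o_P(1))$ for some sequence $\mathbf a\in\mathcal F(\rho,M)$.*

*(ii) If $\tilde{\mathbf a}$ is $H$-accurate, then for some sequence $\mathbf a\in\mathcal F(\rho,M)$,*

$$\mathrm{MSE}(\tilde{\mathbf a}\mid\mathscr D)\ge R_n\max\{1,(\lambda_n/\lambda_\beta^*)^r\}(1-o_P(1)).$$

*Remark.* When $p\to\infty$, $R_n$ is the asymptotic minimax risk for a known class. The price of not knowing the class equals one exactly when $H/h_0\le\exp(t_\beta^*p)$. The constant $\omega$ depends on the type of class, but the price does not.

**COROLLARY 1.** *Let the errors be conditionally normal, with $\sigma$ fixed. Suppose that $\Omega$ is nonsingular and $c\le f\le C$. On a fixed neighborhood of $u_0$, suppose that the bound in (2) holds and that the expression in (1) is at most $C|u-u_0|^c$. Let $\log p=o(\log n)$ and $p/\log n\to\kappa\in[0,\infty]$, and let $\beta_1<\beta_2$ be admissible.*

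*There is an estimator with conditional mean squared error at most $R_n(1+o_P(1))$ on every class $\mathcal F(\rho,M)$ of fixed radius and admissible order in $[\beta_1,\beta_2]$ if and only if*

$$\kappa\ge\kappa^*=\frac1{t_{\beta_1}^*}\Big(\frac1{2\beta_1+1}-\frac1{2\beta_2+1}\Big).$$

The last theorem compares $\hat{\mathbf a}$ with the ideal bandwidth for each individual function. The bandwidth $h_n$ below may be chosen with knowledge of $\mathbf a$.

**THEOREM 3.** *Assume conditions (1)–(5), and let $t_n$ be bounded.*

*(i) For every fixed kernel $K$, every nonrandom $h_n\asymp h_0$ and every sequence $\mathbf a\in\mathcal F(\rho,M)$,*

$$\mathrm{MSE}(\hat{\mathbf a}\mid\mathscr D)\le(1+\lambda_n)\,\mathrm{MSE}(\hat{\mathbf a}_{K,h_n}\mid\mathscr D)+o_P(R_n).$$

*(ii) If the errors are conditionally normal and $t_n\to t>0$, then no $H$-accurate estimator satisfies (i) with a constant smaller than $1+\lambda(t)$ in place of $1+\lambda_n$.*

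*Remark.* These results concern the joint error of the $p$ coefficients at one point, and do not remove the logarithm for a single coefficient. They are asymptotic, and we do not study the choice of $m$ in finite samples.

## 4. TWO EXAMPLES

*Example 1.* Take $q=1$ and the Taylor seminorm. If $\rho(v)\le1$, the even part of $v$ is at least $v(0)-|s|^\beta$. The extremal function is therefore $(\omega-|s|^\beta)_+$, and

$$\omega^2=\{(\beta+1)(2\beta+1)/(4\beta^2)\}^r.$$

For $\beta=2$ this gives

$$R_n=\Big(\frac34\Big)^{4/5}5^{-1/5}M^{2/5}(p\nu)^{4/5}=\min_h\Big\{\frac{M^2h^4}{25}+\frac{3p\sigma^2}{5nhf}\Big\}.$$

This is the optimal asymptotic mean squared error of Zhang and Lee (2000) for the Epanechnikov kernel, with $M=\|\mathbf a''(u_0)/2\|_\Omega$. For one curve, Fan (1993) showed that this fit is nearly minimax. By Theorem 2 it is exactly minimax as $p\to\infty$. Since $t_2^*=0.0532\ldots$, the same risk is attained with unknown $M$ once $p\ge18.8\log(H/h_0)$.

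*Example 2.* Take $q=1$, $\beta_1=1$ and $\beta_2=2$ in Corollary 1. Then $\lambda_1^*=2/3^{3/2}$, $t_1^*=0.02963\ldots$ and $\kappa^*=4.499\ldots$. On classes of order 1 we have $t_n\to2/(15\kappa)$. Table I gives the resulting limits.

TABLE I. Exact Factors on Classes of Order 1

| $\kappa$ | 0.5 | 1 | 2 | 3 | 4 | 4.5 | 10 | $\infty$ |
|---|---|---|---|---|---|---|---|---|
| Against the minimax risk | 2.38 | 1.78 | 1.36 | 1.16 | 1.04 | 1 | 1 | 1 |
| Against the ideal fit (Theorem 3) | 2.42 | 1.92 | 1.61 | 1.48 | 1.41 | 1.38 | 1.25 | 1 |

## 5. PROOFS

The procedure is equivariant under linear changes of $X$ and rescaling of $Y$. We may therefore take $u_0=0$, $\Omega=I_p$ and $\sigma=1$. Write $\|\cdot\|$ for the Euclidean norm, $\mathbf a_0=\mathbf a(0)$, and $m^{O(1)}$ for a quantity bounded by a fixed power of $m$. All inequalities are for large $n$.

The function $\lambda$ is increasing and concave, with $2t\le\lambda(t)\le2t+2\sqrt t$. The upper bound follows from $e^{2\sqrt t}\ge1+2\sqrt t+2t$. By subadditivity,

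$$|p\lambda(x/p)-p\lambda(x'/p)|\le2|x-x'|+2(p|x-x'|)^{1/2}.\tag{5.1}$$

For each of the three seminorms, $\rho(v)<\infty$ implies

$$|v(s)-T_v(s)|\le\rho(v)|s|^\beta\tag{5.2}$$

for a polynomial $T_v$ of degree at most $k$. This follows from Taylor's formula, together with Hölder's inequality in the Sobolev case. Since $k<\beta$, $T_v$ is unique and linear in $v$. Thus each $\mathbf a\in\mathcal F(\rho,M)$ is a polynomial plus a remainder $\mathbf d$ with $\|\mathbf d(u)\|\le M|u|^\beta$.

For compactly supported $w\in L_2$, put $B(w)=\sup_{\rho(v)\le1}|\int wv-v(0)|$. Then

$$B\{h^{-1}w(\cdot/h)\}=h^\beta B(w),\qquad\Big\|\int w\mathbf a-\mathbf a_0\Big\|\le MB(w).$$

The first lemma is the duality of optimal recovery (Donoho, 1994), in the compactly supported form that we need.

**LEMMA 1.** *We have $0<\omega<\infty$. For each $\delta>0$, some $K\in\bigcup_m\mathcal K_m$ satisfies*

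$$0<B(K^*)^{1-r}|K^*|_2^r\le(1+\delta)c_r\omega.$$

*Proof.* For $S\ge1$, let $\omega_S$ be the supremum of $v(0)$ subject to $\rho(v)\le1$ and $\int_{-S}^Sv^2\le1$. By (5.2), the coefficients of $T_v$ are bounded uniformly over such $v$. Hence $0<\omega\le\omega_S\le C$.

We claim that $\omega_S\to\omega$. In the Taylor case, $|T_v(s)|\le|s|^\beta$ for $|s|>S$ when $S$ is large, so $\rho(v1_{[-S,S]})\le1$. In the other two cases, (5.2) holds around every point and shows that $v,\dots,v^{(k)}$ are uniformly bounded on $[-S,S]$. Take a smooth $\chi$ supported in $[-1,1]$ with $0\le\chi\le1=\chi(0)$. Leibniz' rule bounds $\rho\{v\chi(\cdot/S)\}$ by $1+O(S^{k-\beta})$ in the Hölder case and by $1+O(S^{1/d-1})$ in the Sobolev case. The claim follows.

On pairs $(v,\psi)$ with $\rho(v)<\infty$ and $\psi\in L_2[-S,S]$, use the seminorm $\max\{\rho(v),|\psi|_2\}$. The functional $(v,v|_{[-S,S]})\mapsto v(0)$ has norm $\omega_S$. A Hahn–Banach extension has the form $L(v)+\int w\psi$, and so $B(w)+|w|_2\le\omega_S$. By convexity and symmetry we may take $w$ even. Since $B(w)<\infty$, $w$ has integral one and vanishing moments of orders $1,\dots,k$.

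Any remaining nonzero moment of order $1\le j\le q$ has $j$ even and $j>k$, so $j>\beta$ by admissibility. Choose bounded $\psi_j$ on $[-1,1]$ with $\int s^i\psi_j=1_{\{i=j\}}$ for $0\le i,j\le q$, and put

$$\psi_{j,R}=R^{-j-1}\psi_j(\cdot/R).\tag{5.3}$$

Subtracting a fixed multiple of $\psi_{j,R}$ removes the $j$th moment. It changes $B(w)+|w|_2$ by $O(R^{\beta-j})$, which tends to zero as $R\to\infty$.

The weighted arithmetic–geometric mean inequality gives $B(w)^{1-r}|w|_2^r\le c_r\{B(w)+|w|_2\}$. The left side is invariant under $w\mapsto h^{-1}w(\cdot/h)$, so we may rescale $w$ into $\mathcal W$. On $\mathcal W$, $B$ is $L_2$-continuous by (5.2), and density gives the upper bound. Testing against a narrow bump at zero shows that $B(K^*)>0$. ∎

Below, a *fit* is a candidate, a pilot $\bar w_{h/m^3}$ with $h\in\mathcal G$, or one further fit with a fixed kernel and a nonrandom bandwidth in $[\underline h,H]$. Write

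$$\hat{\mathbf a}_w=\sum_ic_{wi}Y_i=\mathbf a_0+\mathbf b_w+\xi_w,\qquad\xi_w=\sum_ic_{wi}\varepsilon_i,$$

and use $\bar{\mathbf b}_h,\bar\xi_h$ for the uniform kernel. Note that $|w|_2^2\ge1/(2h_w)$.

**LEMMA 2.** *There are a negligible $\zeta$ and a $\mathscr D$-measurable event, of probability tending to one, on which the following hold for all fits $w,w'$.*

*(a) $\|\mathbf b_w-(\int w\mathbf a-\mathbf a_0)\|\le\zeta Mh_w^\beta$.*

*(b) $\|E(\xi_w\xi_{w'}^T\mid\mathscr D)-\nu\langle w,w'\rangle I_p\|_{op}\le\zeta\nu|w|_2|w'|_2$.*

*(c) $(p+\log n)\max_i\|c_{wi}\|^2\le\zeta\nu|w|_2^2$.*

*(d) $\|\hat\Omega-I_p\|_{op}\le\zeta$, $P(|\hat\nu/\nu-1|>\zeta\mid\mathscr D)\le n^{-10}$ and $E(\hat\nu^2\mid\mathscr D)\le C\nu^2$.*

*Proof.* Let $|\psi|\le1$ vanish outside $[-h,h]$, where $h\le H$. By (1), the mean of

$$S(\psi)=(nfh)^{-1}\sum_i\psi(U_i)X_iX_i^T$$

differs from $h^{-1}(\int\psi)I_p$ by a uniformly negligible amount in operator norm. Condition (2) gives $E(\|X\|^4\mid U)\le Cp^2$, so

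$$E\|S(\psi)-ES(\psi)\|_F^2\le Cp^2/(nh).\tag{5.4}$$

The same statements hold with a factor $\sigma^2(U_i)$ inserted. They also hold with $X_iX_i^T$ replaced by $X_iX_i^T\mathbf d(U_i)/(Mh^\beta)$, in which case the limiting mean is $h^{-1}\int\psi\mathbf d/(Mh^\beta)$.

The grid is geometric, so $\sum_wh_w^{-1/2}\le m^{O(1)}\underline h^{-1/2}$. By (4) and Markov's inequality, the errors in (5.4) are negligible simultaneously for all fits. In particular, the matrix in braces in (2.1), divided by $nfh$, is $\Gamma_K\otimes I_p$ up to a negligible error. Since (2.1) reproduces polynomials, (a) follows.

For (b), let $h=h_w\le h'=h_{w'}$, and apply (5.4) to

$$\psi(u)=m^{-2}K(u/h)K'(u/h')(u/h)^i(u/h')^j,\qquad0\le i,j\le q,$$

where $K$ and $K'$ are the two kernels. These errors enter (b), relative to $\nu|w|_2|w'|_2$, with a factor $m^{O(1)}(h/h')^{1/2}$. The resulting fluctuations have mean square at most $m^{O(1)}p^2/(n\sqrt{hh'})$, and the sum of these bounds over all pairs is negligible.

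For (c), use $\max_i\|c_{wi}\|^4\le m^{O(1)}(nh_w)^{-4}\sum_{|U_i|\le h_w}\|X_i\|^4$. The last sum has mean at most $Cnh_wp^2$, so (4) and Markov's inequality apply again.

For (d), Chebyshev's inequality and (5.4) show that $n_0/(2nf\underline h)-1$ and $\hat\Omega-I_p$ are negligible with probability tending to one. Also $n_0\hat\sigma^2=\|\Pi(\mu+\boldsymbol\varepsilon)\|^2$, where $\Pi$ is an orthogonal projection in $\mathbb R^{n_0}$ of corank at most $(q+1)p$ and $\mu_i=X_i^T\mathbf d(U_i)$. Here $E\|\mu\|^2\le CnM^2\underline h^{2\beta+1}\le Cp$, and $\|\Pi\boldsymbol\varepsilon\|^2/n_0$ has conditional mean one up to a negligible error. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that independent centered variables satisfying (3) obey

$$P(|\boldsymbol\varepsilon^TA\boldsymbol\varepsilon-E\boldsymbol\varepsilon^TA\boldsymbol\varepsilon|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\,x/\|A\|_{op})\}.$$

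Take $A=\Pi$ and $x=C(n_0\log n)^{1/2}$. The moment bound follows from $\|\Pi\|_{op}\le1$ and (3). ∎

In Lemmas 3 and 4 we work on this event, and all probabilities and expectations are conditional on $\mathscr D$. The next proof uses Gaussian averaging, as in Spokoiny and Zhilova (2013).

**LEMMA 3.** *For every fit $w$ and $0<x\le4(p+\log n)$,*

$$P\Big\{\|\xi_w\|\ge\Big(1+\frac1{4m}\Big)\nu^{1/2}|w|_2\,[p+p\lambda(x/p)]^{1/2}\Big\}\le2e^{-x}.$$

*Proof.* Put $V=\xi_w/\{(1+1/(4m))\nu^{1/2}|w|_2\}$ and

$$\lambda=\lambda(x/p),\qquad s=\lambda/(1+\lambda),\qquad R=\{p(1+\lambda)\}^{1/2}+(2p)^{1/2}.$$

By (3), $\log Ee^{\theta\varepsilon_i}\le\frac12\theta^2\sigma^2(U_i)(1+C|\theta|)$ for $|\theta|\le1$. Since $R^2\le C(p+\log n)$, Lemma 2(b) and (c) give $Ee^{y^TV}\le e^{\|y\|^2/2}$ for $\|y\|\le R$.

Let $G\sim N(0,sI_p)$ be independent of $V$, and set

$$F(y)=E\big(e^{G^Ty}1_{\{\|G\|\le R\}}\big)=e^{s\|y\|^2/2}P(\|G+sy\|\le R).$$

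By symmetry, $F(y)$ is an increasing function of $\|y\|$. It is at least $e^{p\lambda/2}/2$ when $\|y\|^2=p(1+\lambda)$. On the other hand, $EF(V)\le Ee^{\|G\|^2/2}=(1+\lambda)^{p/2}$. Markov's inequality completes the proof. ∎

Define $h_1$ and $\Delta$ by

$$\Delta^2=M^2h_1^{2\beta}=\nu N/h_1.$$

Then $1\le h_1/h_0\le1+\ell$, so $\underline h/h_1$ and $h_1/H$ are negligible. Since $p+p\lambda_n\asymp N$, we have $\Delta^2\asymp R_n+Q_n$. By (5) and (5.1), uniformly for $m^{-7}\le h/h_1\le m^2$,

$$N(h)=N+o(N),\qquad\tau(h)^2=p+p\lambda_n+o(N).\tag{5.5}$$

Lemma 2(a) gives

$$\|\mathbf b_w\|\le2Mh_w^{\beta+1/2}|w|_2=2(\nu N)^{1/2}|w|_2(h_w/h_1)^{\beta+1/2}.\tag{5.6}$$

Using the uniform kernel with a bandwidth near $h_1$, we see that $\mathrm{MSE}_{opt}=O(\Delta^2)$.

**LEMMA 4.** *Let $w^\circ$ be a nonrandom candidate with a fixed kernel and a bandwidth of order $h_1$. Then*

$$\mathrm{MSE}(\hat{\mathbf a}\mid\mathscr D)\le\max\Big[\mathrm{MSE}_{opt},\ \big\{\|\mathbf b_{w^\circ}\|+(\lambda_np\nu)^{1/2}|w^\circ|_2\big\}^2\Big]+o(\Delta^2).$$

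*Proof.* Let $\mathcal A=\{|\hat\nu/\nu-1|\le\zeta\}$. We split the argument according to the size of $\tilde h$.

*(a) Very small values of $\tilde h$.* Let $h\in\mathcal G$ with $h<h_1/m^4$, and put $h^+=he^{1/m}$. If $\tilde h=h$, then $h^+$ is not accepted. For $h_w\le h^+$ we have $\tau(h_w)^2\ge N(h_w)\ge N/2$, so (5.6) yields

$$\|\mathbf b_w\|\le3m^{-3/2}\nu^{1/2}|w|_2\tau(h_w).$$

Suppose that none of these candidates exceeds the bound of Lemma 3 with $x=x(h_w)$. Then each satisfies

$$\|\hat{\mathbf a}_w-\mathbf a_0\|\le\{1-1/(2m)\}\nu^{1/2}|w|_2\tau(h_w).$$

As $\tau$ is decreasing, $h^+$ is then accepted on $\mathcal A$. Therefore

$$P(\tilde h=h,\mathcal A)\le2m\sum_{h'\in\mathcal G,\,h'\le h^+}e^{-x(h')}\le Cm^2\frac hHe^{-N(h)/m}.$$

On $\{\tilde h=h\}$, (2.3) and (5.6) give

$$\|\hat{\mathbf a}-\mathbf a_0\|^2\le C\{\|\bar\xi_h\|^2+m(\nu+\hat\nu)N(h)/h\}.\tag{5.7}$$

By Lemma 3, $\|\bar\xi_h\|^2\le C\nu N(h)/h$ outside an event of probability $2e^{-4N(h)}$. Also $E\|\bar\xi_h\|^4\le C(p\nu/h)^2$. Apply the Cauchy–Schwarz inequality on that event and on $\mathcal A^c$, and sum over $h$. This gives

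$$E(\|\hat{\mathbf a}-\mathbf a_0\|^2;\tilde h<h_1/m^4)\le\frac{Cm^3\nu}H\sum_{h\in\mathcal G}N(h)e^{-N(h)/m}+o(\nu)\le\frac{Cm^6\nu}H=o(\Delta^2).\tag{5.8}$$

*(b) Reduction to a good event.* From now on let $\tilde h\ge h_1/m^4$, so that $\tilde h$ is accepted. Apply (2.2) to the uniform fit at the largest grid point below $h_1/m^4$, and then use (2.3). We obtain

$$E(\|\hat{\mathbf a}-\mathbf a_0\|^4;\tilde h\ge h_1/m^4)\le m^{O(1)}\Delta^4.$$

Hence an event of negligible probability contributes only $o(\Delta^2)$ to the risk.

Put $\eta=\zeta^{1/2}+N^{-1/12}$, which is negligible. We claim that, outside an event of negligible probability, all fits $w,w'$ with bandwidths at least $h_1/m^7$ satisfy

$$\begin{gathered}|\xi_w^T\xi_{w'}-p\nu\langle w,w'\rangle|\le\eta\Delta^2,\qquad|\mathbf b_w^T\xi_w|\le\eta\Delta\|\mathbf b_w\|,\\ |(\mathbf b_w-\mathbf b_{w'})^T\xi_w|\le\eta\Delta\|\mathbf b_w-\mathbf b_{w'}\|.\end{gathered}\tag{5.9}$$

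There are at most $Cm^2N$ such fits, and for them $\sum_w\nu|w|_2^2\le m^{O(1)}\Delta^2/N$. By Lemma 2(b), the mean of $\xi_w^T\xi_{w'}$ is within $\zeta m^{O(1)}\Delta^2$ of $p\nu\langle w,w'\rangle$. This variable is a quadratic form in the errors whose matrix has rank at most $p$ and norm at most $C\nu|w|_2|w'|_2$. Its variance is thus at most $Cp\nu^2|w|_2^2|w'|_2^2$, and these variances sum to at most $m^{O(1)}\Delta^4/N$. Moreover, $E(e^T\xi_w)^6\le m^{O(1)}\Delta^6/N^3$ for every unit vector $e$. By Markov's inequality and a union bound, (5.9) fails with probability at most $m^{O(1)}/(N\eta^6)$. This proves the claim, and we now assume (5.9) and $\mathcal A$.

*(c) Accuracy of Step 2.* Suppose that $\tilde h\le m^2h_1$. Then $h_1/m^7\le g\le h_1/m$, so $\|\bar{\mathbf b}_g\|\le Cm^{-\beta}\Delta=o(\Delta)$. By (2.3), (5.6) and (5.9), the vectors $\mathbf b_w$, $\xi_w$ and $\bar\xi_g$ have length at most $m^{O(1)}\Delta$ for every eligible $w$. Replacing $\hat\Omega,\hat\nu$ by $I_p,\nu$ therefore changes (2.4) by $o(\Delta^2)$. Next,

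$$\|\hat{\mathbf a}_w-\bar{\mathbf a}_g\|^2=\|\hat{\mathbf a}_w-\mathbf a_0-\bar{\mathbf b}_g\|^2-2(\mathbf b_w-\bar{\mathbf b}_g)^T\bar\xi_g-2\xi_w^T\bar\xi_g+\|\bar\xi_g\|^2.$$

By (5.9), $\widehat{\mathrm{MSE}}(w)=\|\hat{\mathbf a}_w-\mathbf a_0-\bar{\mathbf b}_g\|^2+o(\Delta^2)$ uniformly over eligible $w$. Hence

$$\|\hat{\mathbf a}-\mathbf a_0\|\le\min_{w\ \mathrm{eligible}}\|\hat{\mathbf a}_w-\mathbf a_0\|+o(\Delta).\tag{5.10}$$

*(d) The case $\tilde h\le h_1\log m$.* There is a candidate $w$ with $h_w\ge h_1(\log m)/m$ whose mean squared error is at most $\mathrm{MSE}_{opt}+o(\Delta^2)$. Indeed, if the optimal candidate has a smaller bandwidth, take instead the uniform fit with bandwidth near $h_1/\sqrt m$. Its variance is smaller, and its bias is $o(\Delta)$.

By (5.9), $\|\hat{\mathbf a}_w-\mathbf a_0\|^2\le\mathrm{MSE}_{opt}+o(\Delta^2)=O(\Delta^2)$. Also

$$\|\bar{\mathbf a}_{\tilde h}-\mathbf a_0\|^2\le C\{(\log m)^{2\beta}\Delta^2+p\nu/\tilde h\},\qquad\Delta^2\le\nu N(\log m)/\tilde h.$$

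Thus $\|\hat{\mathbf a}_w-\bar{\mathbf a}_{\tilde h}\|^2\le C(\log m)^{2\beta+1}\nu N/\tilde h$, and $w$ is eligible by (5.5). Now (5.10) gives $\|\hat{\mathbf a}-\mathbf a_0\|^2\le\mathrm{MSE}_{opt}+o(\Delta^2)$.

*(e) The case $\tilde h>h_1\log m$.* Here

$$\|\hat{\mathbf a}-\mathbf a_0\|\le\|\bar{\mathbf a}_{\tilde h}-\mathbf a_0\|+o(\Delta).$$

For $\tilde h\le m^2h_1$ this follows from (5.10), since $\bar w_{\tilde h}$ is eligible. For larger $\tilde h$, (2.3) gives $\|\hat{\mathbf a}-\bar{\mathbf a}_{\tilde h}\|^2\le C\Delta^2/m$.

We have $|\bar w_{\tilde h}|_2=o(|w^\circ|_2)$ and, by (5.9), $\|\bar\xi_{\tilde h}\|=o(\Delta)$. Put $D=\mathbf b_{w^\circ}-\bar{\mathbf b}_{\tilde h}$. Since $\tilde h$ is accepted, (2.2) and (5.5) give

$$\|D+\xi_{w^\circ}\|^2\le(1+\lambda_n)p\nu|w^\circ|_2^2+o(\Delta^2).$$

In particular $\|D\|=O(\Delta)$. By (5.9), the left side equals $\|D\|^2+p\nu|w^\circ|_2^2+o(\Delta^2)$. It follows that $\|D\|^2\le\lambda_np\nu|w^\circ|_2^2+o(\Delta^2)$, and so

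$$\|\hat{\mathbf a}-\mathbf a_0\|\le\|\mathbf b_{w^\circ}\|+(\lambda_np\nu)^{1/2}|w^\circ|_2+o(\Delta).$$

The remainders are uniform on the good event, so (a), (b), (d) and (e) prove the lemma. ∎

*Proof of Theorem 1.* Fix $\delta\in(0,1)$, take $K$ from Lemma 1, and put $B=B(K^*)$. Elementary minimization gives

$$\min_h\{B^2M^2h^{2\beta}+p\nu|K^*|_2^2/h\}=c_r^{-1}(B^{1-r}|K^*|_2^r)^2\varphi_n\le(1+\delta)^2R_n.$$

The minimizer is a constant multiple of $h_0$, and rounding it to $\mathcal G$ changes the value by a factor $1+o(1)$. Lemma 2 then yields $\mathrm{MSE}_{opt}\le(1+\delta)^2R_n(1+o_P(1))$. Similarly,

$$\min_h\big[BMh^\beta+\{(\lambda_n+\delta)p\nu/h\}^{1/2}|K^*|_2\big]^2\le(1+\delta)^2(\lambda_n+\delta)^r\omega^2\varphi_n\le Q_n+C\delta^r(R_n+Q_n).$$

This minimizer is of order $h_1$, because $(\lambda_n+\delta)p\asymp N$. Round it to $\mathcal G$, use the resulting fit as $w^\circ$ in Lemma 4, and let $\delta\to0$. This proves the first two assertions and (3.1).

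If $\mathbf a$ is a polynomial of degree at most $q$, all biases vanish and Lemma 2 holds with $\mathbf d=0$. The argument for (5.8) then applies to every grid point below $H$. By (5.7), the event $\tilde h=H$ contributes at most $Cmp\nu/H$. ∎

*Proof of Theorem 2.* Fix a small $\delta>0$. Choose a bounded, compactly supported $v$ with $\rho(v)\le1$, $|v|_2\le1$ and $v(0)\ge(1-\delta)\omega$. Replacing $v$ by $R^\beta v(\cdot/R)$ with a suitable $R\ge1$, we may assume that $|v|_2=1$. For $c\le y\le CN/p$, put

$$h=h_0y^{1/(2\beta+1)},\qquad\mathbf a_\theta(u)=Mh^\beta v(u/h)\,\theta,\qquad\theta\in\mathbb R^p.$$

Then $\mathbf a_\theta\in\mathcal F(\rho,M)$ for $\|\theta\|\le1$, and $\|\mathbf a_\theta(0)\|^2=y^r\varphi_nv(0)^2\|\theta\|^2$. Given $\mathscr D$, this is a normal linear model in $\theta$. By (5.4), its information matrix satisfies, in operator norm,

$$J=M^2h^{2\beta}\sum_i\frac{v(U_i/h)^2}{\sigma^2(U_i)}X_iX_i^T=yp\{I_p+o_P(1)\}.$$

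(i) Take $y=2\beta$, for which $y^r/(1+y)=c_r$. Give $\theta$ the prior $\pi=N(0,(1-\delta)I_p/p)$, under which $\|\theta\|^2\to1-\delta$ in probability. The posterior is normal, with covariance matrix

$$\{pI_p/(1-\delta)+J\}^{-1}\succeq\frac{1-\delta-o_P(1)}{p(1+y)}I_p.$$

Among balls of a given radius, a normal law gives the greatest mass to the ball centered at its mean (Anderson, 1955). Since $p\to\infty$, every estimator of $\theta$ has squared error at least $(1-2\delta)/(1+y)$ with probability tending to one. Consequently,

$$\sup_{\|\theta\|\le1}P_\theta\{\|\tilde{\mathbf a}-\mathbf a_\theta(0)\|^2\ge(1-4\delta)R_n\}\to1.$$

Let $\delta\to0$ slowly. We obtain a sequence in $\mathcal F(\rho,M)$ along which the loss is at least $R_n(1-o(1))$ with probability tending to one. The conditional probability of this event given $\mathscr D$ also tends to one, in probability, and (i) follows.

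(ii) It suffices to prove the analogous probability statement with $\max(R_n,Q_n)$, along subsequences on which $t_n\to t\in[0,\infty]$. If $t<\infty$, then $p\to\infty$ because $\ell\to\infty$, and (i) supplies the bound $R_n$. If $t=\infty$, then $R_n=o(Q_n)$, and if $t=0$, then $Q_n=o(R_n)$. It remains to obtain the bound $Q_n$ when $t>0$. In that case $N=O(\ell)$, and we take $y=\lambda_n$.

If $t<\infty$, use the prior $\pi$ above. Let $L$ be the conditional likelihood ratio of the mixture $P_\pi$ to $P_0$. Let $y_1,\dots,y_p$ be the eigenvalues of $(1-\delta)J/p$, which equal $(1-\delta)\lambda_n+o_P(1)$ uniformly. Under $P_\pi$, with independent chi-squared variables $\chi_j^2$ on one degree of freedom,

$$\log L=\frac12\sum_{j=1}^p\{y_j\chi_j^2-\log(1+y_j)\}=\frac p2\big[(1-\delta)\lambda_n-\log\{1+(1-\delta)\lambda_n\}\big]+o_P(p).$$

By convexity and the definition of $\lambda_n$,

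$$\log L\le(1-\delta)\ell+o_P(\ell).\tag{5.11}$$

If $t=\infty$, let $\pi$ be a point mass at some $\theta$ with $\|\theta\|^2=1-\delta$. Then $\log L$ is conditionally normal with mean $\theta^TJ\theta/2$ and variance $\theta^TJ\theta$. Since $\lambda_np\sim2\ell$, (5.11) holds again.

Let $\mathcal E=\{\|\tilde{\mathbf a}\|^2>\delta^2Q_n\}$. We have $p\nu/H=\varphi_ne^{-\ell}$ and $Q_n\ge c\varphi_n$. Thus $H$-accuracy and Markov's inequality give $P_0(\mathcal E\mid\mathscr D)=O_P(e^{-\ell+o(\ell)})$, and

$$P_\pi(\mathcal E\mid\mathscr D)\le e^{(1-\delta/2)\ell}P_0(\mathcal E\mid\mathscr D)+P_\pi\{\log L>(1-\delta/2)\ell\mid\mathscr D\}=o_P(1).$$

There are therefore nonrandom $\theta_n$ with $\|\theta_n\|^2\to1-\delta$ and $P_{\theta_n}(\mathcal E)\to0$. Since $\|\mathbf a_{\theta_n}(0)\|^2\ge(1-4\delta)Q_n$,

$$P_{\theta_n}\{\|\tilde{\mathbf a}-\mathbf a_{\theta_n}(0)\|^2\ge(1-6\delta)Q_n\}\to1.\tag{5.12}$$

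The proof is completed as in (i). ∎

*Proof of Theorem 3.* (i) Here $h_1\asymp h_0$ and $\Delta^2\asymp R_n$. Choose a kernel in $\bigcup_m\mathcal K_m$ whose equivalent kernel is within $\delta$ of $K^*$ in $L_2$. Let $w^\circ$ be its fit at the grid point nearest to $h_n$. Dilation is continuous in $L_2$, so Lemma 2 and (5.2) give

$$\|\mathbf b_{w^\circ}\|^2+p\nu|w^\circ|_2^2\le\mathrm{MSE}(\hat{\mathbf a}_{K,h_n}\mid\mathscr D)+C\delta R_n.$$

By the Cauchy–Schwarz inequality, the maximum in Lemma 4 is at most $1+\lambda_n$ times the left side, plus $o(R_n)$. Let $\delta\to0$.

(ii) Use $v$, $h$ and $\theta_n$ from (5.12). Put $\lambda=\lambda(t)$ and $w_0=\lambda v(0)v/(1+\lambda)$. For $w=h^{-1}w_0(\cdot/h)$, the relation $p\nu/h=M^2h^{2\beta}/\lambda_n$ gives

$$\Big\|\int w\mathbf a_{\theta_n}-\mathbf a_{\theta_n}(0)\Big\|^2+p\nu|w|_2^2=\lambda_n^r\varphi_nv(0)^2\,\frac{\|\theta_n\|^2+\lambda^2/\lambda_n}{(1+\lambda)^2}\le\frac{Q_n(1+o(1))}{1+\lambda}.$$

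By adding multiples of the functions (5.3), $0\le j\le q$, with $R$ large, we can give $w_0$ the moments $\int w_0z=e_1$ through an arbitrarily small change in $L_2$. A further small change makes its moment of order $q+1$ nonzero. After rescaling to $[-1,1]$, it is a kernel $K$ with $K^*=K$, used with a bandwidth $h_n\asymp h_0$. By Lemma 2 and (5.12), with probability tending to one,

$$\mathrm{MSE}(\hat{\mathbf a}_{K,h_n}\mid\mathscr D)\le\frac{(1+\delta)Q_n}{1+\lambda},\qquad\mathrm{MSE}(\tilde{\mathbf a}\mid\mathscr D)\ge(1-7\delta)Q_n.$$

Since $Q_n\asymp R_n$ and $\delta$ is arbitrary, (ii) follows. ∎

*Proof of Corollary 1.* Take

$$m=\lceil\log\log n\rceil,\qquad H=(p/n)^{1/(2\beta_2+1)}\log n,\qquad\underline h=n^{-\gamma},$$

where $1/(2\beta_1+1)<\gamma<1$. Conditions (1)–(4) hold, and for a class of order $\beta\in[\beta_1,\beta_2]$,

$$\ell=\Big\{\frac1{2\beta+1}-\frac1{2\beta_2+1}+o(1)\Big\}\log n.$$

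Condition (5) holds if $\kappa>0$ or $\beta<\beta_2$. Also $t_\beta^*$ increases with $\beta$, because $d\log\lambda_\beta^*/dr=-r^{-2}\log(1-r)>0$. If $\kappa\ge\kappa^*$, then $\limsup t_n\le t_\beta^*$ for every class, and (3.1) applies.

Conversely, an estimator attaining $R_n$ on a class of order $\beta_2$ has conditional mean squared error $O_P(p\nu H^{-1}\log n)$ at zero. It is therefore $H$-accurate for the classes of order $\beta_1$. If $\kappa<\kappa^*$, these classes have $\lim t_n>t_{\beta_1}^*$, and Theorem 2(ii) shows that the estimator does not attain $R_n$ on them. ∎
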